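\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\sM}{\mathsf{M}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Move}{Move}

\title{Reachability Analysis of 1-Lipschitz Recurrent Neural Networks\\ over an Unbounded Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A certificate for a recurrent neural network (RNN) should cover input sequences of every length. We study the problem of computing, within a tolerance $\epsilon$, the range of a Lipschitz function over all states that an RNN can ever reach. We consider networks with bounded states whose recurrent matrix satisfies $\|W\|_p\le 1$, and show that the range is computable if and only if $p\notin\{1,2\}$. In the computable cases the problem is PSPACE-complete, for networks that mix ReLU, sigmoid and tanh neurons, with no assumption of contraction, fading memory or robustness. For the spectral norm we identify the obstruction: the problem is PSPACE-complete when the eigenvalues of modulus one are roots of unity, and admitting any irrational rotation makes it undecidable. For no $p$ can the bound $1$ be relaxed to $1+\gamma$. The algorithm searches a finite-state machine whose distance from the network does not grow with time.
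\end{abstract}

\section{Introduction}

A neural network that controls a plant or monitors a data stream runs for an unbounded time, and its safety has to be established for all of that time. For feed-forward networks, Ruan, Huang and Kwiatkowska~\cite{RHK} reduced safety verification, output range analysis and robustness comparison to one reachability problem: bound a Lipschitz function of the outputs, over a box of inputs, with a guaranteed error. Their method uses the network only through evaluations and a Lipschitz constant, so depth is no obstacle to it, and they named RNNs as a further target. An unrolled RNN has unbounded depth and unbounded input dimension. We ask whether a Lipschitz bound still yields a guarantee there.

With activations of slope at most one, the layerwise Lipschitz constant of a step is $K=\|W\|_p$, the operator norm of the recurrent matrix. If $K<1$, the network forgets its past and a finite unrolling suffices. If $K$ is unrestricted, the network can simulate a Turing machine. Architectures designed for long memory aim at $K=1$~\cite{IRNN,uRNN}, where neither argument applies. A single error is never amplified, but the errors of a discretisation can add up without limit.

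This paper settles the case $K=1$ for every $p$ (Theorem~\ref{thm:main}).
\begin{center}
\begin{tabular}{ll}
\hline
Constraint on the recurrent matrix & Range over an unbounded horizon\\
\hline
$\|W\|_p\le1$, where $1<p\le\infty$ and $p\ne2$ & PSPACE-complete\\
$\|W\|_2\le1$, no irrational rotation & PSPACE-complete\\
$\|W\|_2\le1$, any irrational rotation admitted & not approximable by any algorithm\\
$\|W\|_1\le1$ & not approximable by any algorithm\\
$\|W\|_p\le1+\gamma$, for any $p$ and any $\gamma>0$ & not approximable by any algorithm\\
\hline
\end{tabular}
\end{center}

The positive results rest on an inequality for back-propagation: the total amount that the activations remove from a gradient is bounded independently of the horizon. We use it to place rounding errors where they cannot accumulate. The same method applies to leaky cells built from arbitrary ReLU and max pooling layers (Theorem~\ref{thm:leaky}). For the negative result at $p=2$, we show that an irrational rotation lets ReLU gates transfer squared norm between registers with arbitrarily small loss. The squared norms then simulate a probabilistic automaton.

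\section{Related Works}

\noindent{\bf Verification of RNNs }
Lipschitz optimisation has been extended to RNNs on sequences of a given length~\cite{DeepAgn}, and exact reachable sets can be computed for a given number of steps~\cite{ZX}. Invariant inference avoids unrolling but is incomplete~\cite{JBK}. Contractive RNNs are approximated by their truncations~\cite{MH}, and incrementally asymptotically stable systems have finite abstractions of any precision~\cite{PGT}. Reachability is also decidable for systems that are robust to a small perturbation at every step~\cite{AB}, with PSPACE-completeness under quantitative robustness~\cite{Blanc}. These stability and robustness hypotheses already exclude one neuron that holds its value. We know of no earlier complete procedure for the classes in the first two rows of the table.

\medskip
\noindent{\bf Undecidability }
Unconstrained recurrent networks simulate Turing machines~\cite{SS}. Bournez, Cohen and Wurm~\cite{BCW} obtain undecidability at width four on convex initial sets. Their simulation expands distances at every tape shift. Like them, we use a flag neuron to discard invalid points of a box. Our reductions start from the theorem of Condon and Lipton on probabilistic automata~\cite{CL,Rote}. Rotations alone do not suffice, since strict threshold problems for products of orthogonal matrices are decidable~\cite{BJKP}. Steering by frequent projections is the quantum Zeno effect~\cite{MS,Burgarth}.

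\medskip
\noindent{\bf Products of Contractions }
Trajectories of a finite family of paracontracting matrices have finite length~\cite{VEB}; see~\cite{GT} for relaxed projections and~\cite{DI} for the related Lipschitz continuity of Skorokhod maps. Lemma~\ref{lem:potential} is a quantitative form of this fact, with the singly exponential constant that PSPACE requires. The periodicity in Lemma~\ref{lem:spectral}(a) is known~\cite{LvG}. Our rounding of inputs is sigma-delta quantisation~\cite{DD}.

\section{Lipschitz Continuity of RNNs}\label{sec:lip}

This section shows that the state of an RNN depends on suitably placed perturbations with a Lipschitz constant that is independent of time.

\begin{definition}[RNN]
An RNN is a system
\[
h_{t+1}=\sigma(Wh_t+Ux_t+b),\qquad h_t\in\R^n,\quad x_t\in[0,1]^k,
\]
with rational $W,U,b,h_0$. The activation acts coordinatewise. Each $\sigma_i$ is $\tanh$, the sigmoid of unit slope $1/(1+e^{-4a})$, or a continuous piecewise affine function with finitely many rational pieces and slopes in $[0,1]$.
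\end{definition}

The last case includes ReLU, leaky ReLU, hard tanh and the identity. Throughout, $p$ is fixed and $p'$ is its conjugate exponent. A quantity is \emph{moderate} if it is at most $2^{\mathrm{poly}}$, for a polynomial in the bit size of the network that depends only on $p$.

\begin{definition}[Tameness]
Let $1<p\le\infty$. A rational matrix $W$ is \emph{tame} if $\|W\|_p\le1$ and all its eigenvalues of modulus one are roots of unity.
\end{definition}

\begin{lemma}\label{lem:spectral}
(a) If $p\notin\{1,2\}$, every rational $W$ with $\|W\|_p\le1$ is tame.

(b) If $W$ is tame, there are a projection $\Pi$ that commutes with $W$ and is computable in polynomial time, and moderate positive integers $P,T_0,H$, such that for all $t\ge0$
\[
\|\Pi\|_p\le1,\qquad W^P\Pi=\Pi,\qquad \|W^t(I-\Pi)\|_p\le2\cdot2^{-\lfloor t/T_0\rfloor},\qquad HW^t\Pi\in\Z^{n\times n}.
\]
\end{lemma}

\begin{proof}
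The powers of $W$ are bounded, so its eigenvalues of modulus one are semisimple. The real spectral projection $\Pi$ belonging to them is therefore a limit of a subsequence of the powers of $W$. Hence $\|\Pi\|_p\le1$, and $W$ is an isometry of $E=\operatorname{im}\Pi$.

(a) For $p=\infty$ the unit ball of $E$ is a polytope. For finite $p\ne2$, the range of a norm-one projection of $\ell_p^n$ is isometric to some $\ell_p^m$, whose linear isometries are the signed permutations~\cite[2.a.4 and 2.f.14]{LT}. In both cases $E$ has finitely many linear isometries, so $W|_E$ has finite order.

(b) A root of unity of degree at most $n$ has order at most $2n^2$, which gives $P\le(2n^2)^n$. Let $c$ be the product of the distinct cyclotomic factors of the characteristic polynomial of $W$. Then $E=\ker c(W)$ and $\ker\Pi=\operatorname{im}c(W)$, so $\Pi$ is rational and computable in polynomial time. As $c$ is monic with integer coefficients, every $W^t\Pi$ is an integer combination of $\Pi,\dots,W^{n-1}\Pi$. This gives $H$.

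Let $q$ be a common denominator of $W$, and let $\lambda$ be an eigenvalue with $|\lambda|<1$. Then $q^2(1-|\lambda|^2)$ is a nonzero eigenvalue of the integer matrix $q^2(I-W\otimes W)$. The nonzero eigenvalues of this matrix have modulus at most $2q^2$, and their product is an integer. So $1-|\lambda|^2\ge(2q^2)^{-n^2}$. Thus $S=W(I-\Pi)$ has spectral radius at most some $\rho\in[1/2,1)$ with $1/(1-\rho)$ moderate. The Schur form gives
\[
\|S^t\|_2\le\sum_{j<n}\binom tj\|S\|_F^j\,\rho^{t-j},
\]
so $\|S^{T_0}\|_p\le1/2$ for a moderate $T_0$. The decay estimate follows because $\|W^t(I-\Pi)\|_p\le2$ for all $t$.
\end{proof}

Next, we bound the length of a trajectory under matrices that have different fixed subspaces.

\begin{lemma}\label{lem:potential}
Fix a norm on $\R^n$ and numbers $M\ge2$ and $0<\theta\le1$. Let $\cF$ be a finite family of subspaces that contains $\{0\}$, is closed under intersection, and satisfies
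\begin{equation}\label{eq:angle}
\dist(a,F\cap F')\le\tfrac M2\max\{\dist(a,F),\dist(a,F')\}\qquad(a\in\R^n,\ F,F'\in\cF).
\end{equation}
Call a matrix $J$ \emph{good} if $\|J\|\le1$ and $J$ fixes pointwise some $F_J\in\cF$ such that
\begin{equation}\label{eq:good}
\dist(a,F_J)\ge M^{-n}\|a\|\quad\Longrightarrow\quad\|Ja\|\le(1-\theta)\|a\|.
\end{equation}
If $a_{t+1}=J_ta_t$ with every $J_t$ good, then $\sum_t\dist(a_t,F_{J_t})\le2(5M^n/\theta)^n\|a_0\|$.
\end{lemma}

\begin{proof}
Let $\Theta=5M^n/\theta$ and define
\[
\mu_j(a)=\min\{M^{-\codim F}\dist(a,F):F\in\cF,\ \codim F\ge j\},\qquad \Phi=\sum_{j=1}^n\Theta^j\mu_j.
\]
Each $\mu_j$ is 1-Lipschitz, $\mu_1\le\dots\le\mu_n$, and $0\le\Phi(a)\le2\Theta^n\|a\|$. It suffices to prove $\Phi(Ja)\le\Phi(a)-r$ for good $J$, where $r=\dist(a,F_J)$. Note that $\|Ja-a\|\le2r$, so we may assume $r>0$. Then $F_J$ is a proper subspace and $\mu_1(a)\le r$. Let $i$ be the largest index with $\mu_i(a)\le r$.

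Let $j\ge i$, and let $F$ attain $\mu_j(a)$. We claim that $F\subseteq F_J$. Otherwise $F\cap F_J$ has larger codimension than $F$. Then $j<n$, and \eqref{eq:angle} gives
\[
\mu_{j+1}(a)\le\tfrac12\max\{\mu_j(a),r\}\le\tfrac12\max\{\mu_{j+1}(a),r\}.
\]
So $\mu_{j+1}(a)\le r/2$, contrary to the choice of $i$. Hence $J$ fixes $F$ pointwise, and $\mu_j(Ja)\le\mu_j(a)$.

For $j=i$, let $v\in F$ be nearest to $a$. Then $r\le\|a-v\|\le M^nr$ and $\dist(a-v,F_J)=r$. By \eqref{eq:good}, $\|Ja-v\|\le\|a-v\|-\theta r$, so $\mu_i$ falls by at least $\theta M^{-n}r$. For $j<i$, $\mu_j$ grows by at most $2r$. Altogether,
\[
\Phi(Ja)-\Phi(a)\le-5\Theta^{i-1}r+4\Theta^{i-1}r\le-r.\qedhere
\]
\end{proof}

We now obtain the inequality for back-propagation. The matrices $D_t$ stand for the slopes of the activations.

\begin{lemma}\label{lem:gates}
Let $W$ be tame. There is a moderate $C$ such that, for all diagonal matrices $D_t$ with entries in $[0,1]$ and every sequence $g_{t+1}=W^\top D_tg_t$,
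\[
\sum_{t\ge0}\|(I-D_t)g_t\|_{p'}\le C\|g_0\|_{p'}.
\]
\end{lemma}

\begin{proof}
All unmarked norms and distances are those of $\ell_{p'}$. Put $A=W^\top$ and $\Gamma=\Pi^\top$, so that $\|A\|,\|\Gamma\|\le1$. If $p=\infty$, then $\|(I-D_t)g_t\|=\|g_t\|-\|D_tg_t\|\le\|g_t\|-\|g_{t+1}\|$, and $C=1$ works. Let $p<\infty$. Each partial sum is convex in each $D_t$ separately, so we may assume that the entries of $D_t$ are $0$ or $1$.

\emph{(1) The subspaces.} Let $\cF$ consist of all subspaces defined by equations $\langle c,a\rangle=0$ with $c\in\Z^n$ and $\|c\|_\infty\le2H$. If $F$ is defined by a set $\mathcal C$ of such vectors, Cramer's rule on a maximal nonsingular submatrix gives
\begin{equation}\label{eq:cramer}
\dist(a,F)\le M_0\max_{c\in\mathcal C}|\langle c,a\rangle|,\qquad M_0=(2nH)^{n+1}.
\end{equation}
Conversely, $|\langle c,a\rangle|\le2nH\dist(a,F)$ for $c\in\mathcal C$. So \eqref{eq:angle} holds with $M=4nHM_0$.

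\emph{(2) Long blocks are good.} Fix an integer $\nu\ge\max\{p,p'\}$. Choose $\zeta\in(0,1/3)$, with $1/\zeta$ moderate, such that
\[
M_0H(2\zeta+\omega)<M^{-n},\qquad\text{where }\omega=2(3\nu\zeta)^{1/\nu}.
\]
By Lemma~\ref{lem:spectral}, some moderate multiple $m$ of $P$ satisfies $\|A^m-\Gamma\|\le\zeta$. Put $\theta=(\zeta/m)^\nu/\nu$. For a block $J=AD_{m-1}\cdots AD_0$, let
\[
F_J=\{v:\ (I-\Gamma)v=0\ \text{ and }\ (I-D_t)A^t\Gamma v=0\text{ for }0\le t<m\}.
\]
Multiplying these equations by $H$ shows that $F_J\in\cF$. The trajectory from $v\in F_J$ is $A^tv$ and nothing is removed from it, so $Jv=v$.

To verify \eqref{eq:good}, suppose that $\|a\|=1$ and $\|Ja\|>1-\theta$, and start the block at $g_0=a$. Since norms never increase along the trajectory,
\[
\|(I-D_t)g_t\|^{p'}=\|g_t\|^{p'}-\|D_tg_t\|^{p'}\le\nu\theta\qquad(t<m).
\]
Hence $\|(I-D_t)g_t\|\le\zeta/m$, and $\|g_t-A^ta\|\le\zeta$ for $t\le m$. In particular $\|\Gamma a\|\ge1-3\zeta$. The contraction $\Gamma$ maps $(a+\Gamma a)/2$ to $\Gamma a$, so this midpoint also has norm at least $1-3\zeta$. Clarkson's inequalities give
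\[
\|(a+a')/2\|^\nu+\|(a-a')/2\|^\nu\le1\qquad\text{whenever }\|a\|,\|a'\|\le1.
\]
Therefore $\|a-\Gamma a\|\le\omega$, and then $\|(I-D_t)A^t\Gamma a\|\le2\zeta+\omega$ for $t<m$. By \eqref{eq:cramer}, $\dist(a,F_J)<M^{-n}$, as required.

\emph{(3) Summation.} If a block $J$ starts at $a$, subtracting from $a$ its nearest point in $F_J$ does not change the vectors $(I-D_t)g_t$ of that block. Each of them thus has norm at most $\dist(a,F_J)$. Lemma~\ref{lem:potential} gives the result with $C=2m(5M^n/\theta)^n$, which is moderate.
\end{proof}

\begin{theorem}\label{thm:stable}
Let $W$ be tame, let $\tilde h_0=h_0$ and $s_0=0$, and suppose that
\[
h_{t+1}=\sigma(Wh_t+b_t),\qquad
\tilde h_{t+1}=\sigma(W\tilde h_t+b_t+\xi_t+e_t)-e_t,\qquad
s_{t+1}=Ws_t+\xi_t.
\]
If $\|e_t\|_p\le\eta$ and $\|s_t\|_p\le\eta$ for all $t$, then $\|\tilde h_t-h_t\|_p\le(2C+1)\eta$ for all $t$.
\end{theorem}

\begin{proof}
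Put $d_t=\tilde h_t-h_t-s_t$ and $e'_t=e_t+s_{t+1}$. The two arguments of $\sigma$ differ by $Wd_t+e'_t$. Each $\sigma_i$ is nondecreasing and 1-Lipschitz, so for some diagonal $D_t$ with entries in $[0,1]$,
\[
d_{t+1}=D_t(Wd_t+e'_t)-e'_t=D_tWd_t-(I-D_t)e'_t.
\]
Fix $T$ and a vector $g_0$ with $\|g_0\|_{p'}=1$, and set $g_{j+1}=W^\top D_{T-1-j}\,g_j$. Since $d_0=0$,
\[
\langle g_0,d_T\rangle=-\sum_{j<T}\big\langle(I-D_{T-1-j})g_j,\ e'_{T-1-j}\big\rangle\le2C\eta
\]
by Lemma~\ref{lem:gates}. Hence $\|d_T\|_p\le2C\eta$.
\end{proof}

\section{Problem Formulation}

Let $\mathcal R$ be the set of all states $h_t$, over all $t\ge0$ and all input sequences. An instance includes an integer $B$ with the promise $\mathcal R\subseteq[-B,B]^n$. For bounded activations this is automatic. It also includes a function $o:\R^n\to\R$ with a Lipschitz constant $K_o$ for $\|\cdot\|_\infty$, and we assume that $o$ can be evaluated to any given precision in polynomial space. For example, $o$ may be an output of a feed-forward head with max pooling and softmax layers. All numbers are written in binary.

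\begin{definition}[Reachability of an RNN]
Given an instance and $\epsilon>0$, the reachability problem is to compute $l$ and $u$ such that
\[
\Big|\,l-\inf_{h\in\mathcal R}o(h)\Big|\le\epsilon\qquad\text{and}\qquad\Big|\,u-\sup_{h\in\mathcal R}o(h)\Big|\le\epsilon.
\]
The \emph{gap problem} is to decide whether $\sup_{\mathcal R}o\ge3/4$ or $\sup_{\mathcal R}o\le1/2$, given that one of these holds.
\end{definition}

As in~\cite{RHK}, suitable choices of $o$ give output ranges and safety margins. Solving the reachability problem with $\epsilon=1/10$ solves the gap problem.

\begin{theorem}\label{thm:main}
Fix $p\in[1,\infty]$.
\begin{enumerate}
\item[(i)] Let $p>1$. For RNNs with tame $W$, the reachability problem is solvable in polynomial space, and the gap problem is PSPACE-complete. If $p\notin\{1,2\}$, this covers all RNNs with $\|W\|_p\le1$.
\item[(ii)] Let $W_0$ be any rational matrix with $\|W_0\|_2\le1$ that is not tame. The gap problem is undecidable for ReLU RNNs with $\|W\|_2\le1$, one input and affine $o$. This holds even if each nonzero eigenvalue of $W$ is a root of unity, or a root of unity times an eigenvalue of $W_0$.
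\item[(iii)] The gap problem is undecidable for ReLU RNNs with $\|W\|_1\le1$. For every $\gamma>0$, it is undecidable for ReLU RNNs with $\|W\|_p\le1+\gamma$. Both statements hold even if all nonzero eigenvalues of $W$ are roots of unity.
\end{enumerate}
\end{theorem}

Part (i) is proved in Sections~\ref{sec:alg} and~\ref{sec:pspace}, and parts (ii) and (iii) in Section~\ref{sec:undec}.

\section{Reachability with Guarantees}\label{sec:alg}

\subsection{Tame Networks}

Rounding the state after every step can turn a slow drift into no drift at all. We instead round only the decaying part of the linear step and the amount $\psi(a)=a-\sigma(a)$ that the activation removes.

Fix an integer $N\ge1$. Let $q$ be a common denominator of $U$, $b$, $h_0$ and the coefficients of the piecewise affine activations. Put $\delta=1/(qN)$ if all activations are piecewise affine, and $\delta=1/(48qN^3)$ otherwise. Define
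\[
\Lambda=(I-\Pi)\,\delta\Z^n+\sum_{0\le t<P}W^t\Pi\,\delta\Z^n.
\]
By Lemma~\ref{lem:spectral}, $\delta\Z^n\subseteq\Lambda\subseteq(\delta/H)\Z^n$ and $W\Pi\Lambda\subseteq\Lambda$.

The machine $\mathcal M_N$ starts at $h_0$ and reads inputs from $G_N=\{0,1/N,\dots,1\}^k$. In state $\tilde h\in\Lambda$ and on input $\tilde x$, it does the following.
\begin{itemize}
\item Compute $a=W\Pi\tilde h+(I-\Pi)\lfloor W\tilde h\rfloor_\delta+U\tilde x+b$, where $\lfloor\cdot\rfloor_\delta$ rounds each coordinate down to $\delta\Z$.
\item Compute $c\in\delta\Z^n$ such that $c=\psi(a+e)$ for some $e$ with $\|e\|_\infty\le1/N$.
\item Move to the state $a-c=\sigma(a+e)-e$, which lies in $\Lambda$.
\end{itemize}

The second step takes polynomial time. For a piecewise affine $\sigma_i$, use $c_i=\psi_i(\lfloor Na_i\rfloor/N)$. For tanh and the sigmoid we have $\psi_i'\ge\tanh^2$. Since $\tanh x\ge x/2$ on $[0,1]$, $\psi_i$ increases by at least $1/(48N^3)\ge\delta$ on every interval of length $1/N$. By the intermediate value theorem, any multiple of $\delta$ within $\delta$ of $\psi_i(a_i)$ can then serve as $c_i$. We fix one procedure for computing it.

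\subsubsection{Convergence Analysis}

\begin{theorem}\label{thm:shadow}
Let $W$ be tame. There is a moderate $C_1$, independent of $N$, with the following property. For every input sequence $(x_t)$ there is a sequence $(\tilde x_t)$ in $G_N$ such that the respective runs of the RNN and of $\mathcal M_N$ satisfy
\[
\sup_{t\ge0}\|\tilde h_t-h_t\|_p\le C_1/N.
\]
If every $x_t$ lies in $G_N$, one can take $\tilde x_t=x_t$. Consequently, the reachable set $\mathcal R_N$ of $\mathcal M_N$ is within Hausdorff distance $C_1/N$ of $\mathcal R$.
\end{theorem}

\begin{proof}
Let $S_t=x_t+S_{t-P}$, with $S_t=0$ for $t<0$, and put
\[
\tilde x_t=\big(\lfloor NS_t\rfloor-\lfloor NS_{t-P}\rfloor\big)/N\in G_N.
\]
This leaves sequences in $G_N$ unchanged. Along each residue class modulo $P$, the partial sums of $\tilde x_t-x_t$ lie in $(-1/N,0]^k$. In particular $\|\tilde x_t-x_t\|_\infty\le1/N$.

The two runs have the form required by Theorem~\ref{thm:stable}, with $b_t=Ux_t+b$ and
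\[
\xi_t=U(\tilde x_t-x_t)+(I-\Pi)\big(\lfloor W\tilde h_t\rfloor_\delta-W\tilde h_t\big).
\]
Let $\beta=n+\sum_{i,j}|U_{ij}|$, so that $\|e_t\|_p\le\beta/N$. We have $s_T=\sum_{t<T}W^{T-1-t}\xi_t$. Since $W^j\Pi$ depends only on $j$ modulo $P$, grouping the terms by residue class gives $\|\Pi s_T\|_p\le P\beta/N$. The decay estimate of Lemma~\ref{lem:spectral} gives $\|(I-\Pi)s_T\|_p\le4T_0\beta/N$. So we can take $C_1=(2C+1)(P+4T_0)\beta$.
\end{proof}

The algorithm takes $N\ge C_1\max\{1,2K_o/\epsilon\}$, evaluates $o$ within $\epsilon/2$ on $\mathcal R_N$, and returns the least and greatest values. It terminates because
\begin{equation}\label{eq:finite}
\mathcal R_N\subseteq(\delta/H)\Z^n\cap[-B-1,B+1]^n.
\end{equation}
For a fixed instance with piecewise affine activations, breadth-first search uses $O(\epsilon^{-(n+k)})$ transitions. This is the order of a grid search over the states and inputs of a \emph{single} step.

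\subsection{Leaky Cells}

The method also applies when the Lipschitz bound holds for the cell as a whole, rather than for each layer.

\begin{theorem}\label{thm:leaky}
Let $\Omega=[-B,B]^n$. Let $\varphi:\Omega\times[0,1]^k\to\Omega$ be a feed-forward network with rational weights and ReLU or max pooling layers, which is 1-Lipschitz in its first argument for the Euclidean norm. For rational $\alpha\in(0,1)$ and $h_0\in\Omega$, the reachability problem for
$h_{t+1}=(1-\alpha)h_t+\alpha\varphi(h_t,x_t)$
is computable.
\end{theorem}

\begin{proof}
Write the step as $h\mapsto h+g(h,x)$. Compute a triangulation of $\Omega\times[0,1]^k$ with rational vertices such that $g$ is affine on each simplex. On a full-dimensional simplex, the Jacobian of the step in $h$ is $J=(1-\alpha)I+\alpha Y$ with $\|Y\|_2\le1$. Hence
\[
\|J^\top a\|_2^2\le\|a\|_2^2-\alpha(1-\alpha)\|(I-Y^\top)a\|_2^2.
\]
Let $\cF$ consist of $\{0\}$ and the intersections of the finitely many rational subspaces $\ker(I-Y^\top)$. Then all the matrices $J^\top$ are good, for computable $M$ and $\theta$. Lemma~\ref{lem:potential} gives a computable $C'$ such that
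\begin{equation}\label{eq:bv}
\sum_t\|(J_t^\top-I)a_t\|_2\le C'\|a_0\|_2\qquad\text{whenever }a_{t+1}=J_t^\top a_t.
\end{equation}
By convexity, this extends to $J_t$ in the convex hull of the Jacobians.

Let $V_N$ be the set of points whose barycentric coordinates in some simplex are multiples of $1/N$. Consider the nondeterministic machine that starts at $h_0$ and has the transitions
\[
\tilde h\to\tilde h+g(z,x)\qquad\text{for }(z,x)\in V_N\text{ with }\|z-\tilde h\|_2\le C_2/N,
\]
where $C_2$ is chosen below. Its reachable states are bounded and have a common denominator, so there are finitely many.

Compare a run of this machine with the true run on the same inputs. With $d_t=\tilde h_t-h_t$, we have $d_{t+1}=J_td_t+(J_t-I)(z_t-\tilde h_t)$ for some $J_t$ in the convex hull. Pairing with a backward trajectory, as in Theorem~\ref{thm:stable}, and using \eqref{eq:bv}, we get $\|d_t\|_2\le C'C_2/N$.

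Conversely, take a true run and assign each $(h_t,x_t)$ to a simplex containing it. Each simplex keeps a carry vector, indexed by its vertices and initially zero. On a visit, add to it $N$ times the barycentric coordinates, and then subtract $1$ from a largest entry, $N$ times in succession. The numbers of subtractions, divided by $N$, are the coordinates of a point $(z_t,\tilde x_t)\in V_N$. Only positive entries are decreased, so all entries stay above $-1$. After each visit they sum to zero, so they are at most $n+k$. Thus, in each simplex, the individual and the cumulative rounding errors are $O(1/N)$. As $g$ is affine on each simplex, the sequence $\tilde h_{t+1}=\tilde h_t+g(z_t,\tilde x_t)$ stays within $C_2/N$ of both $h_t$ and $z_t$, for a computable $C_2$ independent of $N$ and of the run. It is therefore a run of the machine.

The two reachable sets are thus within Hausdorff distance $\max\{1,C'\}C_2/N$.
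\end{proof}

\section{Proof of PSPACE-completeness}\label{sec:pspace}

\subsection{Upper Bound}

Since $C_1$ is moderate, $N$ can be chosen with polynomially many bits. By \eqref{eq:finite}, the states of $\mathcal M_N$ also have polynomially many bits, and a transition takes polynomial time. Membership in $\mathcal R_N$ is therefore decidable in nondeterministic polynomial space, and hence in PSPACE by Savitch's theorem. We enumerate the right-hand side of \eqref{eq:finite}, test each point, and keep the extreme values of $o$.

\subsection{Lower Bound}

\subsubsection{Construction of RNNs from Cells}

All our reductions build a \emph{cell}, by which we mean a step $(h,x)\mapsto z_L$ of the form
\[
z_1=\sigma^{(1)}(W_1h+Ux+b_1),\qquad z_l=\sigma^{(l)}(W_lz_{l-1}+b_l)\quad(2\le l\le L),
\]
with rational weights, where each neuron is a ReLU or the identity. Its \emph{loop matrix} is $W_L\cdots W_1$.

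\begin{lemma}\label{lem:flat}
Suppose that the runs of a cell from $h_0$ obey a known bound, and that $h_0$ is the value of the cell at a given rational point $(h^*,x^*)$. Then one can construct in polynomial time a ReLU RNN, with a bound on its states, in which one block of coordinates ranges exactly over the reachable set of the cell, up to a fixed translation. Its matrix satisfies $\|W\|_p=\max_l\|W_l\|_p$ for all $p$. If $\lambda\ne0$ is an eigenvalue of $W$, then $\lambda^L$ is an eigenvalue of the loop matrix.
\end{lemma}

\begin{proof}
Take $(z_1,\dots,z_L)$ as the state, feed $z_L$ into the first layer, and update all layers simultaneously. Initialise them with their values at $(h^*,x^*)$. Then $z_L(t)=h_0$ for $t<L$, and $z_L(t+L)$ is the value of the cell at $(z_L(t),x_t)$. So the last block carries $L$ interleaved runs of the cell, and the other blocks are bounded too. Replace each identity neuron by a ReLU whose bias is large enough to keep it active, and compensate in the biases of the next layer. This does not change $W$. Finally, $W$ is block cyclic with blocks $W_l$, and the diagonal blocks of $W^L$ are the cyclic rotations of the product $W_L\cdots W_1$.
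\end{proof}

\begin{lemma}\label{lem:window}
Let $v(x',x)$ be a vector-valued function given by a feed-forward ReLU network with rational weights. One can compute in polynomial time an integer $\kappa$ and a cell with state $\bar x=\kappa x'$ which, on input $x$, produces $v(x',x)$ in an intermediate layer and moves to the state $\kappa x$. All its layers satisfy $\|W_l\|_p\le1$ for every $p$, and its loop matrix is zero.
\end{lemma}

\begin{proof}
Divide each matrix of the network for $v$ by a positive integer at least as large as the sum of the absolute values of its entries. Let $\kappa$ be the product of these integers. By positive homogeneity, after rescaling the biases, the new network maps $(\kappa x',\kappa x)$ to $v(x',x)$. The first layer of the cell copies $\bar x$ and uses $U$ to create two copies of $\kappa x$. One enters this network, and identity neurons carry the other to the output.
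\end{proof}

Further state variables will be carried alongside by identity neurons until they are used. The layers are then block diagonal, so the norm bounds persist.

\subsubsection{Reduction}

Let a 3-CNF formula $\phi(x',x)$ describe the edges of a directed graph on $\{0,1\}^k$. It is PSPACE-hard to decide whether a vertex with first coordinate $1$ is reachable from a given vertex $x^*$. To see this, encode the configuration graph of a polynomial-space machine, and store the auxiliary variables of the formula in the target vertex.

Extend the literals to $[0,1]$ as $x_i$ and $1-x_i$, and let
\[
v(x',x)=2\sum_{\text{clauses}}\ \min_{\text{literals }\ell}(1-\ell)\ \ge0.
\]
This function vanishes on edges. If $v(x',x)<1$, every clause has a literal above $1/2$, so rounding $(x',x)$, with ties sent to $0$, gives an edge.

Put $\gamma=2^{-k-2}$. Apply Lemma~\ref{lem:window} to $v/\gamma$, and add a state variable with the update
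\[
y\mapsto(1-\gamma)y+\gamma\,(v/\gamma).
\]
The row $(1-\gamma,\gamma)$ has norm at most one for every $p$. The loop matrix has eigenvalues $0$ and $1-\gamma$. Start at $\bar x=\kappa x^*$ and $y=-1$, which is a value of the cell, and let $o=\min\{-y,\bar x_1/\kappa\}$. Writing $v_j$ for the value of $v$ at step $j$, we have
\[
y_t=-(1-\gamma)^t+\sum_{j<t}(1-\gamma)^{t-1-j}v_j.
\]
Thus $|y_t|\le1+\max v/\gamma$, and Lemma~\ref{lem:flat} yields an RNN with a tame matrix.

If a target vertex is reachable, feeding a path of length $t\le2^k$ gives $o=(1-\gamma)^t\ge3/4$. Suppose that none is reachable, and consider any run. If some $v_j\ge1$, then $y_t\ge0$ and $o\le0$. Otherwise the rounded inputs form a path from $x^*$, so $o\le\bar x_1/\kappa\le1/2$. Together with Lemma~\ref{lem:spectral}(a), this proves Theorem~\ref{thm:main}(i).\qed

\section{Proof of Undecidability}\label{sec:undec}

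A probabilistic automaton has states $1,\dots,m$, a rational column-stochastic matrix $\sM_a$ for each letter $a$, the initial state $1$, and a nonempty set $\mathit{Acc}$ of accepting states. Its value $\val$ is the supremum of the acceptance probability over all words. We use the following theorem of Condon and Lipton~\cite{CL}; see~\cite[Theorem~7]{Rote} for a proof.
\begin{quote}
\emph{Given a probabilistic automaton with $\val\ge0.99$ or $\val\le0.01$, it is undecidable which case holds.}
\end{quote}

\subsection{The Case $p=1$ and the Case $K>1$}

Take a rational $\gamma\in(0,1]$, inputs in $[0,1]^m$, and $v(x',x)=\min_a\|x-\sM_ax'\|_1$. Apply Lemma~\ref{lem:window} to $v/\gamma$, and add a state variable with the update $y\mapsto\ReLU(y-\gamma\,(v/\gamma))$. The row $(1,-\gamma)$ has operator norm $1$ for $p=1$, and at most $1+\gamma$ for every $p$. The loop matrix has eigenvalues $0$ and $1$. Start with $y=1$ and with $\bar x/\kappa$ equal to the initial distribution, which is a value of the cell. Let
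\[
o=\min\Big\{1,\sum_{i\in\mathit{Acc}}\bar x_i/\kappa\Big\}+y-1.
\]

If $V$ is the sum of the values of $v$ so far, then $y=\max\{0,1-V\}$. Stochastic matrices do not expand the $\ell_1$ norm, so $\bar x/\kappa$ is within $V$ of the distribution reached on some word. Hence $o\le\val$ if $V<1$, and $o\le0$ otherwise. Feeding the exact distributions along a word makes $o$ equal to its acceptance probability. So $\sup o=\val$, and Lemma~\ref{lem:flat} proves Theorem~\ref{thm:main}(iii).\qed

\subsection{The Case $p=2$}

A Euclidean contraction cannot add one state variable to another that it preserves, so the construction above is not available. We store probabilities as squared norms instead.

\subsubsection{The Rotation}

The subspaces $\{z:\|W_0^jz\|_2=\|z\|_2\}=\ker(I-(W_0^j)^\top W_0^j)$ are rational and decrease with $j$. Their intersection $E$ is rational, and $W_0$ maps it isometrically onto itself. It contains the real and imaginary parts of every eigenvector whose eigenvalue has modulus one. Let $Q\in\R^{r\times r}$ equal $W_0$ on $E$ and the identity on $E^\perp$. Then $Q$ is rational, orthogonal and of infinite order.

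Let $L$ be the depth of the cell constructed below; it does not depend on which power of $Q$ the cell applies. The closure $\mathbb T$ of the positive powers of $Q^L$ is an infinite compact group, and its Lie algebra does not depend on $L$. Choose a nonzero, necessarily skew-symmetric, element $X$ of that algebra. After permuting coordinates and scaling, we may assume $X_{21}=\pi$. Write $\mathbf e_1,\dots,\mathbf e_r$ for the standard basis of $\R^r$.

\subsubsection{Registers and Commands}

The data of the network is a matrix $Z$ with $r$ rows. For a unit vector $\bu$, we call $Z\bu\in\R^r$ the \emph{register} $\bu$. For $S\subseteq\{1,\dots,r\}$, the \emph{gate} $(\bu,S)$ sets the coordinates in $S$ of this register to zero, and leaves the registers orthogonal to $\bu$ unchanged. The \emph{command} $(\bu,S)$ applies the gate and then multiplies $Z$ on the left by $Q^L$.

For rational orthonormal $\bu,\bw$, put $\bu'=(3\bu+4\bw)/5$. An execution of $\Move(\bu,\bw)$ is any finite sequence of commands with directions $\bu$ or $\bu'$, followed by the command $(\bu,\{1,\dots,r\})$.

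\begin{lemma}\label{lem:move}
(a) During an execution of $\Move(\bu,\bw)$, the quantity $\|Z\bu\|_2^2+\|Z\bw\|_2^2$ never increases, and registers orthogonal to $\bu$ and $\bw$ keep their norms. At the end, $Z\bu=0$.

(b) Let $Z=\mathbf e_1\bz^\top$. Let $\bz'$ agree with $\bz$ on the orthogonal complement of $\bu$ and $\bw$, and satisfy
\[
\langle\bz',\bu\rangle=0,\qquad\langle\bz',\bw\rangle=\sqrt{\langle\bz,\bu\rangle^2+\langle\bz,\bw\rangle^2}.
\]
Then there are executions that end arbitrarily close to $\mathbf e_1\bz'^\top$.
\end{lemma}

\begin{proof}
The quantity in (a) is the squared Frobenius norm of $Z$ restricted to the plane of $\bu$ and $\bw$. The gates act on this restriction as orthogonal projections and change nothing else. This proves (a).

For (b), let $\mathcal S$ be the closure of the set of linear maps given by sequences of commands with directions $\bu$ or $\bu'$. It is closed under composition. Commands with $S=\emptyset$ show that it contains $Z\mapsto GZ$ for all $G\in\mathbb T$. Taking $G=Q^{-L}$ shows that it contains the gates themselves.

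Let $P_i$ project $\R^r$ onto its first $i$ coordinates. Since $P_ie^{\pm X/j}P_i=P_i\pm P_iXP_i/j+O(j^{-2})$, we have
\[
\lim_{j\to\infty}(P_ie^{\pm X/j})^jP_i=e^{\pm P_iXP_i}P_i.
\]
Fix $\hat\bu\in\{\bu,\bu'\}$. Alternate $e^{X/j}$ with the gate $(\hat\bu,\{3,\dots,r\})$, $j$ times, and let $j\to\infty$. The register $\hat\bu$, a multiple of $\mathbf e_1$, is rotated by the angle $\pi$ in the plane of $\mathbf e_1,\mathbf e_2$, so it changes sign. The orthogonal registers are multiplied by $e^X$. Now alternate $e^{-X/j}$ with the gate $(\hat\bu,\{2,\dots,r\})$ in the same way. As $P_1XP_1=0$, the register $\hat\bu$ stays fixed in the limit, and the others are multiplied by $e^{-X}$. So $\mathcal S$ contains a map that acts as
\[
\mathbf e_1\bz^\top\mapsto\mathbf e_1\big(\bz-2\langle\bz,\hat\bu\rangle\hat\bu\big)^\top\qquad\text{for all }\bz.
\]

The product of the two reflections rotates the plane of $\bu,\bw$ by $2\arccos(3/5)$. This is an irrational multiple of $\pi$, because $(3+4i)/5$ is not an algebraic integer. Hence $\mathcal S$ realises every rotation of that plane, including one that takes $\bz$ to $\bz'$. Follow it by $Q^{-L}$ and the final command, whose gate now has no effect.
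\end{proof}

\subsubsection{Simulation of the Automaton}

Let $q^2$ be a common denominator of the transition probabilities. Give each state $i$ the edges $(i,l)$ for $1\le l\le q^2$. For each letter $a$, choose targets $\tau_a(i,l)$ so that exactly $q^2(\sM_a)_{ji}$ edges of $i$ lead to $j$. Index the columns of $Z$ by standard basis vectors $\bs_i$ for the states, $\bc_{i,l}$ for the edges, and $\bs_{\rm out}$. Put $\bc_i=q^{-1}\sum_l\bc_{i,l}$, which is a rational unit vector. Start at $Z_0=\mathbf e_1\bs_1^\top$.

The \emph{block} of a letter $a$ executes $\Move(\bs_i,\bc_i)$ for all $i$, and then $\Move(\bc_{i,l},\bs_{\tau_a(i,l)})$ for all $i,l$, in a fixed order. The \emph{final block} executes $\Move(\bs_i,\bs_{\rm out})$ for all $i\in\mathit{Acc}$. A sequence of commands is \emph{legal} if it is a prefix of some letter blocks followed by the final block. The legal sequences form a regular language over a finite set of commands.

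\begin{lemma}\label{lem:sim}
The supremum of $\mathbf e_1^\top Z\bs_{\rm out}$ over all legal sequences is $\sqrt{\val}$.
\end{lemma}

\begin{proof}
Let $\varpi$ be the distribution of the automaton after the letters of the completed blocks. We claim that, between letter blocks, the edge and output registers vanish and $\|Z\bs_i\|_2^2\le\varpi_i$. This holds initially. By Lemma~\ref{lem:move}(a), after the first half of a block we have $Z\bs_i=0$ and $\|Z\bc_i\|_2^2\le\varpi_i$. Moreover, $Z$ still vanishes on every combination of edges orthogonal to all the $\bc_i$. Hence $Z\bc_{i,l}=Z\bc_i/q$, which has squared norm at most $\varpi_i/q^2$. The second half empties the edge registers and leaves $\|Z\bs_j\|_2^2\le(\sM_a\varpi)_j$. This proves the claim. Throughout the final block we then have $\|Z\bs_{\rm out}\|_2^2\le\sum_{i\in\mathit{Acc}}\varpi_i\le\val$.

Conversely, fix a word and use the limiting moves of Lemma~\ref{lem:move}(b). Between letter blocks they give $Z=\mathbf e_1(\sum_i\sqrt{\varpi_i}\,\bs_i)^\top$. At the end, $\mathbf e_1^\top Z\bs_{\rm out}$ is the square root of the acceptance probability. There are finitely many moves and all commands are non-expansive, so legal sequences come arbitrarily close to this value.
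\end{proof}

\subsubsection{Construction of the RNN}

Take a finite automaton for the legal sequences in which all states accept, and number its transitions $1,\dots,J$. Add a dummy transition $0$ that carries a command with $S=\emptyset$. It may be followed by itself or by a transition leaving the initial state. Such leading commands do not affect legality, since they can be counted as part of the first move. Call a pair $(j',j)$ \emph{allowed} if transition $j$ may follow transition $j'$. The scalar input $j/J$ represents transition $j$. Let
\[
v(x',x)=9J\min_{(j',j)\text{ allowed}}\max\{|x'-j'/J|,\ |x-j/J|\}.
\]
For each direction $\bu$ in use and each $i\le r$, choose a continuous rational piecewise affine control $c_{\bu,i}(x)$ as follows. Within $1/(3J)$ of $j/J$, it equals $-1$ if transition $j$ carries a command $(\bu,S)$ with $i\in S$, and $+1$ otherwise.

The cell has the state $(\bar x,Z,y)$. Its first layers compute $v$ and all the controls, by Lemma~\ref{lem:window}. The remaining layers are as follows.

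\paragraph{Gate Layers.} We use two layers for each direction $\bu$ in turn. The first applies a rational reflection that makes the register $\bu$ a column of $Z$. For each entry $z$ of this column, with its control $c$, it forms two copies of $\ReLU((c+z)/2)$ and two copies of $\ReLU((c-z)/2)$. The weights of $z$ and $c$ are the orthonormal vectors $\frac12(1,1,-1,-1)$ and $\frac12(1,1,1,1)$. The second layer uses the unit row $\frac12(1,1,-1,-1)$ to compute
\[
z'=\ReLU((c+z)/2)-\ReLU((c-z)/2),
\]
and undoes the reflection. We always have $|z'|\le|z|$, so $\|Z\|_F\le1$ on every run. For $|z|\le1$, we have $z'=z$ if $c=1$ and $z'=0$ if $c=-1$.

\paragraph{Flag Layers.} An orthogonal layer forms $y_1=(3y+4v)/5$ and $y_2=\ReLU((4y-3v)/5)$. A unit row then gives the new value
\[
(3y_1+4y_2)/5=\max\{y,\ (9y+12v)/25\}.
\]
Starting from $y=0$, the flag is nondecreasing and at most $\max v$. It stays zero while $v=0$, and it exceeds $1$ from the first step with $v\ge3$ onwards.

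\paragraph{Rotation Layer.} The last layer multiplies $Z$ by $Q^L$.

\subsubsection{Reduction}

Start at $(0,Z_0,0)$, which is the value of the cell at the state $(0,Q^{-L}Z_0,0)$ and the input $0$. Let
\[
o=\mathbf e_1^\top Z\bs_{\rm out}-y.
\]
If $v\ge3$ has occurred on a run, then $o<0$. Otherwise every input so far is within $1/(3J)$ of a unique point $j/J$, consecutive pairs are allowed, and $Z$ has undergone a legal sequence of commands. Conversely, every legal sequence is realised with $y=0$. By Lemma~\ref{lem:sim}, $\sup o=\sqrt{\val}$, which is either at least $0.99$ or at most $0.1$.

Every layer has spectral norm at most one. When the ReLUs are replaced by identities, the controls and $v$ cancel in the gate and flag layers. So the loop matrix is $(\bar x,Z,y)\mapsto(0,Q^LZ,y)$. By Lemma~\ref{lem:flat}, we obtain a ReLU RNN with $\|W\|_2\le1$ and bounded states, each of whose nonzero eigenvalues is an $L$-th root of unity times $1$ or times an eigenvalue of $Q$. This proves Theorem~\ref{thm:main}(ii).\qed

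\section{Conclusion}

We have determined when a layerwise Lipschitz bound makes the output range of a bounded-state RNN computable over an unbounded horizon. The bound $\|W\|_p\le1$ suffices exactly for $p\notin\{1,2\}$, and for $p=2$ the only obstruction is an irrational rotation. In the computable cases, a finite-state machine follows the network for all time with any prescribed accuracy. The results are theoretical: our constants are exponential in the size of the network, and we have not implemented the algorithm. Sharper constants for structured matrices, and cells with multiplicative gates such as LSTMs, remain to be studied.

\end{document}
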